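\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\sP}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\ov}{\mathrm{ov}}

\title{Superactivation of Planted Partitions in Sparse Multi-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee, Nandy and Sadhu showed that signal strengths add across the layers of a sparse network with a balanced planted bi-partition. If layer $k$ has average degree $d_k$ and would need degree $d_k^*$ for detection on its own, the joint threshold is $t:=\sum_k d_k/d_k^*=1$. We determine how badly this rule can fail when the number of communities is an arbitrary constant. We consider conditionally independent layers without covariates, in which all communities have the same expected degree. For every $m\ge2$ and every large $N$, we construct $m$ layers such that any $m-1$ of them are contiguous to Erd\H{o}s--R\'enyi graphs at all degrees up to $N$, while all $m$ together allow detection and weak recovery at degree $20N^{1-1/m}$. The number of communities depends on $m$ and $N$. In particular, two layers of large total degree $d$ can be detectable with $t=O(1/d)$. We prove that this is optimal up to logarithms: for any number of layers and communities, detection and weak recovery are impossible if $d\ge2$ and $t\le c/(d\log^3d)$, where $c>0$ is a universal constant.
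\end{abstract}

\section{Introduction}

Several networks on the same individuals can reveal a partition that none of them reveals alone. For two balanced communities, Chatterjee, Nandy and Sadhu \cite{CNS} found the exact size of this effect: the signal-to-noise ratios of the layers add. Thus a second kind of relationship is worth as much as a replicate of the first kind with the same signal-to-noise ratio. They close by asking about detection with more communities, particularly when the communities can be identified only by observing every layer. In this paper we ask how much can be gained by combining layers in that setting.

We use the following model. Let $\cS$ be a set of $q\ge2$ community labels and let $\pi$ be a positive probability vector on $\cS$. A \emph{kernel} is a symmetric function $W:\cS^2\to[0,\infty)$ with
\begin{equation}\label{eq:balance}
\sum_{b\in\cS}\pi(b)W(a,b)=1\qquad\text{for all }a\in\cS .
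\end{equation}
This is the usual condition that all communities have the same expected degree. Without it, the degree sequence already detects the partition. Fix kernels $W_1,\dots,W_m$ and degrees $d_1,\dots,d_m\ge0$, and draw labels $\bm\sigma=(\sigma_i)_{i\le n}$ independently from $\pi$. Given $\bm\sigma$, the graphs $\bm G=(G_1,\dots,G_m)$ have independent edges, with
\[
\PP\big[\{i,j\}\in E(G_k)\mid\bm\sigma\big]=\frac{d_kW_k(\sigma_i,\sigma_j)}{n}.
\]
Setting $d_k=0$ amounts to not observing layer $k$. Let $\PP_n$ be the law of $\bm G$, and let $\QQ_n$ be the law of independent Erd\H{o}s--R\'enyi graphs with edge probabilities $d_k/n$. All parameters are known and stay fixed as $n\to\infty$. \emph{Detection is possible} if $\|\PP_n-\QQ_n\|_{\rm TV}\to1$. It is ruled out if $\PP_n$ is contiguous to $\QQ_n$, that is, if $\QQ_n(A_n)\to0$ implies $\PP_n(A_n)\to0$.

Let $d_k^*\in[1,\infty]$ be the infimum of the degrees at which detection is possible from a single layer with kernel $W_k$. The \emph{total degree} and the \emph{combined signal strength} are
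\[
d=\sum_{k=1}^md_k,\qquad t=\sum_{k=1}^m\frac{d_k}{d_k^*}.
\]
The model of \cite{CNS} without covariates has $\pi$ uniform on $\{\pm1\}$, $W_k(a,b)=1+\theta_kab$ with $\theta_k>0$, and $d_k>1$. There $d_k^*=\theta_k^{-2}$, the ratio $d_k/d_k^*$ is their $\lambda_k^2$, and their threshold is $t=1$.

With more communities, $t>1$ need not suffice for detection, because the layers may describe independent partitions. The question is whether $t<1$, or at least a small enough constant value of $t$, still rules detection out. We show that no constant does. We call this \emph{superactivation}, borrowing the name of a similar phenomenon for quantum channels \cite{SY}.

\subsection{Survey of related literature}

The additive threshold for two communities was proved by Lu and Sen \cite{LS} for one sparse network with covariates, by Ma and Nandy \cite{MN} for several networks of diverging degree, and in \cite{CNS} for bounded degrees. Gong, Huang and Li \cite{GHL} recently found the threshold for sparse layers that carry correlated bi-partitions, confirming a conjecture of Yang, Lin and Sen \cite{YLS} for a fixed number of layers. In that model too, $t<1$ rules out detection from the networks. Both \cite{CNS} and \cite{GHL} leave the case of more communities open.

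For one layer with many communities, detection can be possible well below the Kesten--Stigum threshold \cite{AS,BMNN}. This does not explain our results, since $t$ measures each layer against its own information-theoretic threshold. Mossel, Sly and Sohn \cite{MSS} proved that detection and weak recovery have the same threshold in sparse block models, and we use their truncation of the likelihood ratio.

The closest earlier result is due to Kireeva and Mourrat \cite{KM}. For Gaussian channels, which describe diverging degrees, mutual information is jointly concave in the signal-to-noise ratios. They showed that this concavity fails for the channels arising in sparse block models, but their examples do not concern detection thresholds. Our construction shows that the undetectable region itself can be non-convex, by an arbitrarily large factor.

The construction uses polynomial secret sharing \cite{Sh}, in the multivariate form familiar from \cite{BGW}. Mossel and Peres \cite{MP} used secret sharing to build a non-reversible channel on trees that hides the root completely at small degree and transmits it at large degree. Earlier entropy criteria for non-reconstruction on trees bound the information lost in one direction along an edge \cite{FK,GP}. Our lower bound starts from a weaker, two-sided condition and uses the copy method of Zhang and Yeung \cite{ZY}.

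\subsection{Summary of our results}

\begin{enumerate}
\item In Section \ref{sec:example}, for every $m\ge2$ and large $N$, we construct a model in which any $m-1$ layers are undetectable up to degree $N$, while all $m$ layers allow detection and weak recovery at degree $20N^{1-1/m}$. The number of communities is large, but does not depend on $n$.
\item In Section \ref{sec:limit}, we show that every model of the above form with $d\ge2$ and $t\le c/(d\log^3d)$ is undetectable. Hence the smallest detectable signal strength at total degree $d$, over all such models, is $d^{-1+o(1)}$.
\end{enumerate}

\section{Testing for a Partition that Needs Every Layer}\label{sec:example}

We first extend the definition of weak recovery to many communities.

\begin{defn}
For $\bm\sigma,\bm\tau\in\cS^n$ let
\[
\ov(\bm\sigma,\bm\tau)=\max_{a,b\in\cS}\Big|\frac1n\sum_{i=1}^n\big(\one\{\sigma_i=a\}-\pi(a)\big)\one\{\tau_i=b\}\Big|.
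\]
Weak recovery is possible if some estimator $\hat{\bm\sigma}(\bm G)$, possibly randomized, has $\liminf_n\E\,\ov(\bm\sigma,\hat{\bm\sigma})>0$. It is impossible if $\E\,\ov(\bm\sigma,\hat{\bm\sigma})\to0$ for every estimator.
\end{defn}

For two balanced communities the overlap is $|\langle\bm\sigma,\hat{\bm\sigma}\rangle|/(4n)+o_{\PP}(1)$, so this agrees with \cite{CNS}.

\begin{thm}\label{thm:example}
For every $m\ge2$ there is $N_0(m)$ with the following property. For every integer $N\ge N_0(m)$ there are a finite set $\cS$, with $\pi$ uniform, and entrywise positive, positive definite kernels $W_1,\dots,W_m$ such that:
\begin{enumerate}
\item If $\max_kd_k\le N$ and $d_\ell=0$ for some $\ell$, then $\PP_n$ is contiguous to $\QQ_n$ and weak recovery is impossible.
\item If $\min_kd_k\ge20N^{1-1/m}$, then detection and weak recovery are possible.
\end{enumerate}
\end{thm}

For $m=2$, the degree pairs $(N,0)$ and $(0,N)$ are undetectable, while $(20\sqrt N,20\sqrt N)$ is detectable. Positive definiteness is the analogue of the assortativity assumption in \cite{CNS}, so the effect needs neither forbidden edges nor disassortative layers. The proof is given in Appendix \ref{app:example}.

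\paragraph{The Construction.}
Fix a prime $p\ge e^N$. Let $\cV$ be the space of polynomials over $\F_p$ in $x_1,\dots,x_m$ with degree less than $N$ in each variable. Let $\cV_k\subset\cV$ consist of those that do not involve $x_k$. It has dimension $D=N^{m-1}$. A label is a list of $m+1$ polynomials,
\[
a=(a^{(0)},\dots,a^{(m)})\in\cS:=\cV_1\times\cV^{m-1}\times\cV_m .
\]
For $1\le k\le m$ and $z\in\F_p$, consider the relation
\begin{equation}\label{eq:rel}
a^{(k-1)}\big|_{x_k=z}=b^{(k)}\big|_{x_k=z}
\end{equation}
between labels $a$ and $b$. Each side is a linear map from $\cS$ onto $\cV_k$. Therefore
\[
H_k(a,b)=p^{D-1}\,\#\{z\in\F_p:\eqref{eq:rel}\text{ holds}\}
\]
has mean one in each argument. With $\eta=p^{-1/2}$, we define the kernels
\begin{equation}\label{eq:kernel}
W_k(a,b)=\tfrac13H_k(a,b)+\tfrac13H_k(b,a)+\eta q\,\one\{a=b\}+\big(\tfrac13-\eta\big).
\end{equation}
The last two terms serve only to make $W_k$ positive definite and positive.

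The mechanism is easiest to see for $m=2$. Each vertex holds a bivariate polynomial. Its neighbours in the first layer hold rows of this polynomial, and its neighbours in the second layer hold columns. Any $N$ distinct rows are independent, and so are any $N$ distinct columns. Hence one layer of moderate degree imposes almost no constraints among the neighbours. However, every row meets every column. Two layers therefore impose of order $d_1d_2$ constraints per vertex on only $2N$ unknowns per vertex. Once $d_1d_2$ is a large multiple of $N$, an Erd\H{o}s--R\'enyi pair cannot satisfy these constraints with well-spread labels.

\paragraph{Reduction to a Tree.}
The local limit of any of our models is the following random tree. The root $o$ has label $\sigma_o\sim\pi$. Each vertex has an independent $\Poi(d_k)$ number of children in layer $k$. A layer-$k$ child of a vertex labelled $a$ gets label $b$ with probability $\pi(b)W_k(a,b)$.

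We use local convergence in its standard form (see \cite{BJR,vdH}). For fixed $j$, the $j$-neighbourhood of a vertex, with its labels and conditionally independent edge marks, converges in total variation to the first $j$ generations of the tree. The fraction of vertices whose $j$-neighbourhood has a given property converges in probability to the corresponding probability for the tree.

Let $X_j$ consist of the first $j$ generations of the tree, the layers of their edges, and the labels of generation $j$ only. Let $\theta_k\le1$ be the norm of the operator $g\mapsto\sum_b\pi(b)W_k(\cdot,b)g(b)$ on the mean-zero functions in $L^2(\pi)$.

\begin{prop}\label{prop:tree}
\begin{enumerate}
\item If $I(\sigma_o;X_j)\to0$ as $j\to\infty$, then weak recovery is impossible.
\item Suppose that $\sum_kd_k\theta_k^2<1$. If weak recovery is impossible, then $\PP_n$ is contiguous to $\QQ_n$. If detection is possible, then weak recovery is possible.
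\end{enumerate}
\end{prop}

The two parts adapt arguments of \cite{MNS} and \cite{MSS} to our setting, and we include the proofs in Appendix \ref{app:tree}. They also give the bound $d_k^*\ge1$ mentioned above, since the tree is finite when $d<1$.

\section{Limits on the Gain from Combining Layers}\label{sec:limit}

Next, we show that no model does substantially better than the two-layer construction.

\begin{thm}\label{thm:limit}
There is a universal constant $c>0$ such that the following holds for all $\cS$, $\pi$, $m$ and kernels $W_1,\dots,W_m$. If $d\ge2$ and
\[
t\le\frac{c}{d\log^3d},
\]
then $\PP_n$ is contiguous to $\QQ_n$ and weak recovery is impossible.
\end{thm}

\begin{cor}\label{cor}
Let $t_*(d)$ be the infimum of $t$ over all models of total degree $d$ in which detection is possible. For all large $d$,
\[
\frac{c}{d\log^3d}\le t_*(d)\le\frac{2000}{d}.
\]
Two layers suffice for the upper bound. The same bounds hold with weak recovery in place of detection.
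\end{cor}

\begin{proof}
The lower bound is Theorem \ref{thm:limit}. For the upper bound, apply Theorem \ref{thm:example} with $m=2$, $N=\lfloor d^2/1600\rfloor$ and $d_1=d_2=d/2\ge20\sqrt N$. Part (1) gives $d_1^*,d_2^*\ge N$, so $t\le d/N$.
\end{proof}

In other words, if each layer alone needs a large degree $N$, then together they need total degree at least of order $\sqrt N/\log^{3/2}N$, and in some models $40\sqrt N$ is enough.

\paragraph{A Two-Sided Criterion for Non-Reconstruction.}
A \emph{view} $U$ is a channel from $\cS$ to a countable set. We identify it with its output on an input $\sigma\sim\pi$, and write $h(U)=I(\sigma;U)$. For a kernel $W$, draw $(\sigma,\sigma')$ with probabilities $\pi(a)\pi(b)W(a,b)$, and independently apply views $U$ to $\sigma$ and $V$ to $\sigma'$. Let $I_W(U,V)$ be the mutual information between the two outputs. A first moment argument (Lemma \ref{lem:single}) gives
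\[
I_{W_k}(U,V)\le\frac{2}{d_k^*}\big(h(U)+h(V)\big).
\]
Averaging over the layers gives the hypothesis of the next proposition for any $\kappa\ge2t/d$. This proposition is the main step in the proof of Theorem \ref{thm:limit}.

\begin{prop}\label{prop:cheeger}
Let $d>0$ and $0<\kappa\le e^{-2}$. Suppose that
\begin{equation}\label{eq:kappa}
\sum_{k=1}^m\frac{d_k}{d}I_{W_k}(U,V)\le\kappa\big(h(U)+h(V)\big)\qquad\text{for all views }U,V.
\end{equation}
If $1700\,d\sqrt\kappa\,\log^{3/2}(1/\kappa)<1$, then $I(\sigma_o;X_j)\to0$.
\end{prop}

A guiding analogy is Hayes's bound \cite{Ha}: a graph with maximum degree $\Delta$, in which every set of $s$ vertices spans at most $\kappa\Delta s$ edges, has spectral radius at most $2\sqrt\kappa\,\Delta$. That proof takes place in a Hilbert space, whereas mutual information between views is not a positive semidefinite kernel \cite{KM}. We use an information inequality, Lemma \ref{lem:copy}, in place of the Hilbert space structure. The proofs are given in Appendix \ref{app:limit}.

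\section{Conclusion and Limitations}

The additive threshold of \cite{CNS} does not extend to general planted partitions, even up to a constant factor. At total degree $d$, the largest possible gain over it is $d^{1-o(1)}$. Moreover, for any number of layers, an unbounded gain can depend on observing every one of them.

A factor $\log^3d$ remains between the bounds in Corollary \ref{cor}. Theorem \ref{thm:limit} shows that the exponent $1-1/m$ in Theorem \ref{thm:example} is optimal for $m=2$, but we do not know whether it is for $m\ge3$. Our construction uses $p^{(m-1)N^m+2N^{m-1}}$ communities, and we have not determined how few suffice for detection with $t<1$. Our test is an exhaustive search, and we make no claim about efficient algorithms. Finally, we do not treat covariates.

\appendix

\section{Proof of Proposition \ref{prop:tree}}\label{app:tree}

\subsection{Proof of Proposition \ref{prop:tree}(1)}

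Fix $j\ge1$. Let $B$ be the set of vertices at distance less than $j$ from vertex $1$ in the union of the layers. Let $\mathcal F$ be generated by $\bm G$ and the labels outside $B$. Given $\mathcal F$, the law of $\bm\sigma_B$ is proportional to
\[
\prod_{v\in B}\pi(\sigma_v)\ \prod_k\prod_{uv\in E(G_k)}W_k(\sigma_u,\sigma_v)\ \prod_k\prod_{uv\notin E(G_k)}\Big(1-\frac{d_kW_k(\sigma_u,\sigma_v)}n\Big),
\]
where only pairs that meet $B$ are included. The size of the $j$-neighbourhood is tight, and the empirical law of the labels tends to $\pi$. By \eqref{eq:balance}, the product over non-edges is therefore $e^{-d|B|}(1+o_\PP(1))$, uniformly in $\bm\sigma_B$. The other factors give the posterior on the tree.

Fix $a\in\cS$ and put $\xi_i=\one\{\sigma_i=a\}-\pi(a)$. By local convergence and Pinsker's inequality,
\[
\lim_n\E\big|\E[\xi_1\mid\mathcal F]\big|=\E\big|\PP(\sigma_o=a\mid X_j)-\pi(a)\big|\le\sqrt{I(\sigma_o;X_j)/2}.
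\]
Since $\PP(2\in B)\to0$ and $j$ is arbitrary, $\delta_n:=\E|\E[\xi_1\mid\bm G,\sigma_2]|\to0$. By symmetry, $\delta_n$ is the same for every pair of distinct vertices. Expanding the square gives, for every estimator and every $b\in\cS$,
\[
\E\Big(\frac1n\sum_i\xi_i\one\{\hat\sigma_i=b\}\Big)^2\le\frac1n+\delta_n\to0 .
\]
Hence weak recovery is impossible.\qed

\subsection{Proof of Proposition \ref{prop:tree}(2)}

Let $\bm\tau$ be a sample from the posterior of $\bm\sigma$ given $\bm G$. Both claims follow once we show that $\PP_n$ is contiguous to $\QQ_n$ along any subsequence on which $\E\,\ov(\bm\sigma,\bm\tau)\to0$. We work along such a subsequence.

Let $\rho$ be the empirical law of the pairs $(\sigma_i,\tau_i)$. Put $g=\rho/(\pi\otimes\pi)-1$, and let $\|g\|$ be its norm in $L^2(\pi\otimes\pi)$. Since $\bm\tau$ has law $\pi^{\otimes n}$, we have $\|g\|\to0$ in probability. For a small fixed $\delta>0$, let
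\[
\mathcal G=\big\{\bm G:\PP(\|g\|\le\delta\mid\bm G)\ge1/2\big\}.
\]
Then $\PP_n(\mathcal G)\to1$. Write $\Lambda=d\PP_n/d\QQ_n$, and let $\Lambda_{\bm\sigma}$ be the likelihood ratio given $\bm\sigma$. Given $\bm G$, the vectors $\bm\sigma$ and $\bm\tau$ are independent posterior samples, so
\[
\E_{\QQ_n}[\Lambda^2\one_{\mathcal G}]\le2\,\E_{\bm\sigma,\bm\tau}\big[\one\{\|g\|\le\delta\}\,\E_{\QQ_n}[\Lambda_{\bm\sigma}\Lambda_{\bm\tau}]\big],
\]
where on the right $\bm\sigma$ and $\bm\tau$ are independent with law $\pi^{\otimes n}$.

Put $\bar W_k=W_k-1$ and $\Theta=\sum_kd_k\theta_k^2<1$. With $C$ denoting constants independent of $n$,
\begin{align*}
\E_{\QQ_n}[\Lambda_{\bm\sigma}\Lambda_{\bm\tau}]
&=\prod_k\prod_{i<j}\Big(1+\frac{d_k}{n-d_k}\bar W_k(\sigma_i,\sigma_j)\bar W_k(\tau_i,\tau_j)\Big)\\
&\le C\exp\Big(\frac n2\sum_kd_k\langle g,(\bar W_k\otimes\bar W_k)g\rangle\Big)\le Ce^{n\Theta\|g\|^2/2}.
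\end{align*}
Fix $\Theta'\in(\Theta,1)$. If $\delta$ is small enough, Stirling's formula shows that each value of $\rho$ with $\|g\|\le\delta$ has probability at most
\[
Cn^{-(q^2-1)/2}e^{-n\,\mathrm{KL}(\rho\|\pi\otimes\pi)}\le Cn^{-(q^2-1)/2}e^{-n\Theta'\|g\|^2/2}.
\]
These values lie on a lattice of dimension $q^2-1$ and mesh $1/n$. Summing the Gaussian weights gives $\E_{\QQ_n}[\Lambda^2\one_{\mathcal G}]\le C$. Hence $\PP_n(A_n)\le\PP_n(\mathcal G^c)+\sqrt{C\,\QQ_n(A_n)}$ for all events $A_n$.\qed

\section{Proof of Theorem \ref{thm:example}}\label{app:example}

Throughout, $N$ is large in terms of $m$. The kernels \eqref{eq:kernel} are then entrywise positive.

\begin{lem}\label{lem:spec}
The eigenvalues of $W_k$ on mean-zero functions lie in $[\eta/3,5\eta/3]$. Hence $W_k$ is positive definite, and $\sum_kd_k\theta_k^2\le3mN/p<1$ whenever $\max_kd_k\le N$.
\end{lem}

\begin{proof}
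Let $g,g'$ be functions on $\cS$ with mean zero and norm one. Let $g_z$ be the conditional expectation of $g(a)$ given the left side of \eqref{eq:rel}, and let $g'_z$ be that of $g'(b)$ given the right side. Regard both as functions on $\cV_k$ with the uniform measure. Then $\langle g,H_kg'\rangle=p^{-1}\sum_z\langle g_z,g'_z\rangle$.

At least one of $a^{(k-1)}$ and $b^{(k)}$ ranges over all of $\cV$, say the first. Its restrictions at distinct points $z$ are pairwise independent, so $\sum_z\|g_z\|^2\le1$ by Bessel's inequality. Also $\|g_z'\|\le1$. By Cauchy--Schwarz, $|\langle g,H_kg'\rangle|\le p^{-1/2}=\eta$. On mean-zero functions, the third term of \eqref{eq:kernel} acts as $\eta$ times the identity and the fourth acts as zero. The claim follows.
\end{proof}

Expanding $H_k$ writes $W_k$ as a sum of $2p+2$ nonnegative terms. Assign each edge to one of these terms, with probability proportional to its value. This gives each edge a hidden \emph{type}:
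\begin{itemize}
\item An \emph{active} edge has a direction and a \emph{point} $z\in\F_p$. The label $a$ of its tail and the label $b$ of its head satisfy \eqref{eq:rel}.
\item A \emph{copy} edge joins two equal labels.
\item An \emph{idle} edge imposes no condition.
\end{itemize}
Each term has a constant mean in either argument. On the tree, the types are therefore independent of each other and of $\sigma_o$. An edge is active with probability $2/3$, with uniform direction and point, and it is a copy edge with probability $\eta$.

Given the type of an edge and the label of the parent, the label of the child is uniform on an affine space whose size does not depend on the parent's label. So, given the typed tree, the labels of the first $j$ generations are uniform on the solution space of the linear equations attached to the edges.

\subsection{Proof of Theorem \ref{thm:example}(1)}

By Proposition \ref{prop:tree} and Lemma \ref{lem:spec}, it suffices to show that $I(\sigma_o;X_j)\to0$. Let $\mathcal E_j$ be the event that, given the typed tree, $\sigma_o$ is not independent of the labels of generation $j$. Revealing the types gives $I(\sigma_o;X_j)\le\PP(\mathcal E_j)\log q$.

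\paragraph{Step 1.}
Suppose that $\mathcal E_j$ occurs. The pair formed by $\sigma_o$ and the labels of generation $j$ is uniform on a linear space, and this space is not the product of $\cS$ with another space. So some linear functional of the pair vanishes on all solutions and involves $\sigma_o$ nontrivially. It is a linear combination of the edge equations. That is, it is a sum over edges $e$ of a linear functional $y_e$ applied to the difference of the two sides of the equation of $e$.

Call $e$ \emph{used} if $y_e\ne0$. Both sides of each equation are surjective, so a used edge contributes a nonzero functional of the label at each of its endpoints. Some edge at the root is used, and the contributions cancel at every vertex of generations $1,\dots,j-1$. Hence there is a path $o=v_0,v_1,\dots,v_j$ of used edges from the root to generation $j$.

\paragraph{Step 2.}
Call a vertex \emph{bad} if it meets a copy edge, or two active edges with the same point, or more than $N$ active edges of one layer. We claim that for each $m\le i\le j-m$ there is a bad vertex within distance $m-1$ of $v_i$.

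Suppose not. Then the used edge $v_iv_{i+1}$ is active, in some layer $k\neq\ell$. First let $k<\ell$, and let $w$ be the head of this edge. Since $1\le k\le m-1$, the component $\sigma_w^{(k)}$ ranges over $\cV$. It appears only in the equations of layer-$k$ edges entering $w$ and of layer-$(k+1)$ edges leaving $w$. There are at most $N$ edges of the first kind, and their points are distinct. By Lagrange interpolation in $x_k$, the corresponding restrictions of $\sigma_w^{(k)}$ can be prescribed arbitrarily. So the contributions of these edges cannot cancel among themselves, and a used layer-$(k+1)$ edge leaves $w$.

Repeat the argument at the head of that edge, and so on. All the heads visited are within distance $\ell-k\le m-1$ of $v_i$, so they lie in generations $1,\dots,j-1$ and are not bad. We obtain an edge of layer $\ell$, which contradicts $d_\ell=0$. If $k>\ell$, we argue in the same way with the component $\sigma_w^{(k-1)}$ at the tail $w$, and descend through the layers. This proves the claim.

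\paragraph{Step 3.}
We bound the expected number of paths with the property in Step 2. By the Mecke formula for Poisson processes, it is $d^j$ times the probability of this property in the following tree. Start with a path $v_0,\dots,v_j$ whose edges have independent layers and types, and attach an independent copy of the typed tree to each $v_i$.

A vertex with its Poisson edges and at most two additional edges is bad with probability at most
\[
\delta=(d+2)\eta+\frac{(d+2)^2}{p}+m\,\PP\big(\Poi(2N/3)>N-2\big).
\]
By the Mecke formula again, the expected number of bad vertices within distance $m-1$ of $v_i$ is at most $2m(1+d)^m\delta$. Since $d\le mN$ and $p\ge e^N$, this is at most $e^{-c_0N}$ for an absolute constant $c_0>0$.

The events for $i=m,3m,5m,\dots$ involve disjoint sets of path edges and attached trees, so they are independent. Therefore
\[
\PP(\mathcal E_j)\le(mN)^j\,e^{-c_0N\lfloor j/(2m)\rfloor}.
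\]
For $N\ge N_0(m)$, this tends to zero as $j\to\infty$.\qed

\subsection{Proof of Theorem \ref{thm:example}(2)}

Let $r=\lceil3N^{1-1/m}\rceil$, so that $6r\le20N^{1-1/m}\le N$. Deleting edges at random lowers the degrees under both $\PP_n$ and $\QQ_n$, so we may assume that $d_k=6r$ for all $k$. By Proposition \ref{prop:tree}(2) and Lemma \ref{lem:spec}, it suffices to construct a consistent test.

A \emph{decoration} selects some of the edges and gives each selected edge a direction and a point. Given a decoration, call every vertex \emph{$m$-rich}. For $k=m,\dots,1$, call a vertex \emph{$(k-1)$-rich} if it is the tail of $r$ selected layer-$k$ edges that have distinct points and $k$-rich heads. The test rejects $\QQ_n$ if there are a decoration and polynomials $g_v\in\cV_1$, $g'_v\in\cV_m$ for the vertices $v$ such that:
\begin{enumerate}
\item[(a)] each element of $\cV_1$ equals $g_v$ for at most $2np^{-D}$ vertices $v$;
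\item[(b)] $g_{v_0}(z_1,\dots,z_m)=g'_{v_m}(z_1,\dots,z_m)$ for every directed walk $v_0\to\dots\to v_m$ whose $k$-th edge is a selected layer-$k$ edge with point $z_k$;
\item[(c)] at least $n/2$ vertices are $0$-rich.
\end{enumerate}

\paragraph{Step 1: the planted model.}
Select the active edges, and take $g_v=\sigma_v^{(0)}$ and $g'_v=\sigma_v^{(m)}$. Then (a) holds with high probability by the law of large numbers. Along a walk as in (b), relation \eqref{eq:rel} says that $\sigma_{v_{k-1}}^{(k-1)}$ and $\sigma_{v_k}^{(k)}$ agree at $(z_1,\dots,z_m)$ for each $k$. This gives (b).

Let $\gamma_k$ be the probability that the root of the tree is $k$-rich. A vertex has $\Poi(2r)$ outgoing active edges to its children in each layer. Hence $\gamma_m=1$ and
\[
\gamma_{k-1}\ge\PP\big(\Poi(2r\gamma_k)\ge r\big)-r^2/p .
\]
By induction, $\gamma_k\ge3/4$ for all $k$. Local convergence now gives (c) with high probability.

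\paragraph{Step 2: the null model.}
With high probability, $G_2,\dots,G_m$ have at most $6mrn$ edges in total. Condition on such graphs. The number of ways to decorate them and choose all the polynomials is at most
\[
(2p+1)^{6mrn}p^{2Dn}\le p^{(12mr+2D)n}.
\]
Fix one choice that satisfies (a). It determines which vertices are $1$-rich.

A $1$-rich vertex $v$ starts $r^{m-1}$ walks through layers $2,\dots,m$, which branch at each step into $r$ edges with distinct points. Evaluation at their point sequences $(z_2,\dots,z_m)$ maps $\cV_1$ onto $\F_p^{r^{m-1}}$. To see this, fix one walk. For each $k$, take the Lagrange polynomial in $x_k$ that equals one at the point of its layer-$k$ edge and zero at the other $r-1$ points of that branching. The product of these polynomials lies in $\cV_1$, because $r\le N$. It equals one on the fixed walk. It vanishes on every other walk, because of the factor for the step at which the two walks separate.

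Suppose that $u\to v$ is a selected layer-$1$ edge with point $z_1$. Then (b) confines $g_u$ to an affine subspace of codimension $r^{m-1}$, determined by $v$ and $z_1$. By (a), at most $2np^{-r^{m-1}}$ vertices $u$ qualify. Summing over $v$ and $z_1$, we get a fixed set of at most $2n^2p^{1-r^{m-1}}$ pairs that contains every selected layer-$1$ edge with a $1$-rich head.

By (c), $G_1$ must contain at least $rn/2$ of these pairs. Under $\QQ_n$ it contains each of them independently with probability $6r/n$. A binomial variable with mean $\mu$ is at least $x$ with probability at most $(e\mu/x)^x$. So this event has probability at most
\[
\big(24e\,p^{1-r^{m-1}}\big)^{rn/2}\le p^{(r-r^m/2)n}.
\]
Finally, $2D\le\frac29r^m$ and $(12m+1)r\le\frac14r^m$. Since $\frac29+\frac14<\frac12$, the union bound over all choices tends to zero.\qed

\section{Proof of Theorem \ref{thm:limit}}\label{app:limit}

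\subsection{Consequences of the single-layer thresholds}

\begin{lem}\label{lem:single}
For each $k$, we have $\theta_k^2\le1/d_k^*$, and $I_{W_k}(U,V)\le\frac2{d_k^*}(h(U)+h(V))$ for all views $U,V$.
\end{lem}

\begin{proof}
Consider a single layer with kernel $W=W_k$ and an arbitrary degree $d_0$.

The first bound is the Kesten--Stigum bound. For fixed $j\ge3$, the number of $j$-cycles is asymptotically Poisson \cite{BJR,BMNN}. Its mean is $d_0^j/(2j)$ under $\QQ_n$ and $d_0^j(1+\sum_i\vartheta_i^j)/(2j)$ under $\PP_n$, where the $\vartheta_i$ are the eigenvalues of $W$ on mean-zero functions. For even $j$, the squared difference of the means is at least $(d_0\theta_k^2)^j/(2jq)$ times either variance. Letting $j$ grow shows that detection is possible when $d_0\theta_k^2>1$.

For the second bound we may assume that $U$ and $V$ have finitely many values, since mutual information is a supremum over finite quantizations and quantizing decreases $h$. Let $T$ be the view that applies $U$ and $V$ independently to the same label. Then $I_W(T,T)\ge I_W(U,V)$ and $h(T)\le h(U)+h(V)$. It suffices to show that detection is possible whenever there are numbers $A,B$ with
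\[
h(T)<B<A<\tfrac12d_0I_W(T,T).
\]
The test is a variant of the exhaustive searches in \cite{AS,BMNN}.

Let $\nu$ be the law of $T$. Let $W_T$ be the density, with respect to $\nu\otimes\nu$, of the two outputs in the definition of $I_W(T,T)$. For $\bm\tau$ in the support of $\nu^{\otimes n}$, let $\Lambda_{\bm\tau}$ be the likelihood ratio, against $\QQ_n$, of the graph with independent edges of probabilities $d_0W_T(\tau_i,\tau_j)/n$. Define
\[
S(G)=\sum_{\bm\tau}\nu^{\otimes n}(\bm\tau)\,\one\{\Lambda_{\bm\tau}(G)\ge e^{nA}\}.
\]
By Markov's inequality, $\E_{\QQ_n}S\le e^{-nA}$.

Under the planted model, generate $\tau_i$ from $\sigma_i$ through $T$. By the law of large numbers, in probability,
\[
\frac1n\log\Lambda_{\bm\tau}(G)\to\frac{d_0}2I_W(T,T),\qquad\frac1n\log\frac{\PP(\bm\tau\mid\bm\sigma)}{\nu^{\otimes n}(\bm\tau)}\to h(T).
\]
In the first limit the non-edges contribute $o(1)$, because $W_T$ has mean one. Let $\mathcal A$ be the event that the first quantity is at least $A$ and the second is at most $B$. Then $S(G)\ge e^{-nB}\PP(\mathcal A\mid\bm\sigma,G)$, which is at least $e^{-nB}/2$ with high probability. Thresholding $S$ at $e^{-nB}/2$ is therefore a consistent test.
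\end{proof}

\subsection{Proof of Proposition \ref{prop:cheeger}}

Views that appear together in a mutual information are applied independently to the same label $\sigma$, even if the same symbol appears twice. In particular, $I(U;V)\le\min\{h(U),h(V)\}\le\log q$.

The first lemma says that the information about $Y$ which two copies of $X$ duplicate can be captured by a view $U$ with controlled $h(U)$. Its proof uses repeated conditionally independent copies, as in proofs of non-Shannon inequalities \cite{ZY,Ma}.

\begin{lem}\label{lem:copy}
Let $X,Y$ be views, let $X'$ be a second copy of $X$, and let $R\ge0$ be an integer. There is a view $U$ with $h(U)\le R\,I(Y;X,X')$ and
\[
2I(Y;X)-I(Y;X,X')\le\frac{I(X;X')}{R+1}+I(Y;U).
\]
\end{lem}

\begin{proof}
Put $V=(X,X')$ and $Y_0=Y$. Using only $V$ and fresh randomness, draw $Y_1,\dots,Y_R$ independently from the conditional law of $Y$ given $V$. Let $U=(Y_1,\dots,Y_R)$ and $\bm Y=(Y_0,\dots,Y_R)$. Then $U$ is a view, it is independent of $Y$ given $\sigma$, and $h(U)\le I(V;U)\le R\,I(Y;V)$.

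The variables $Y_0,\dots,Y_R$ are i.i.d.\ given $V$. By the chain rule and exchangeability,
\[
I(\bm Y;V)=\sum_{i=0}^R\big[I(Y;V)-I(Y_i;Y_0,\dots,Y_{i-1})\big]\ge(R+1)\big[I(Y;V)-I(Y;U)\big].
\]
Conditional independence also gives
\[
I(\bm Y;X'\mid X)\le(R+1)I(Y;X'\mid X)=(R+1)\big[I(Y;V)-I(Y;X)\big],
\]
and the same bound holds for $I(\bm Y;X\mid X')$. Hence
\begin{align*}
I(\bm Y;V)&=I(\bm Y;X')+I(\bm Y;X\mid X')\\
&\le I(X;X')+I(\bm Y;X'\mid X)+I(\bm Y;X\mid X')\\
&\le I(X;X')+2(R+1)\big[I(Y;V)-I(Y;X)\big].
\end{align*}
Comparing the two bounds on $I(\bm Y;V)$ proves the lemma.
\end{proof}

For a view $Z$ and $L>0$, let $Z^L$ be a list of $\Poi(L)$ copies of $Z$. Two copies of $Z^L$ carry the same information as $Z^{2L}$, and $h(Z^L)\le Lh(Z)$. Let $f(L)=I(Z;Z^L)$, which is nondecreasing. Differentiating the Poisson weights gives
\[
\frac{d}{dL}h(Z^L)=I(\sigma;Z\mid Z^L)=h(Z)-f(L).
\]
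Therefore
\begin{equation}\label{eq:J}
I(Z^L;Z^L)=2h(Z^L)-h(Z^{2L})=\int_L^{2L}f-\int_0^Lf\le Lf(2L).
\end{equation}
Put
\[
\varepsilon=\frac1{\log(1/\kappa)}\le\frac12,\qquad\alpha=1-\varepsilon,\qquad\beta=\frac{\alpha}{1+\alpha}\in\Big[\frac12-\frac\varepsilon3,\frac12\Big].
\]
We measure a view in two ways:
\[
\Phi(Z)=\sup_{L>0}\frac{I(Z;Z^L)}{L^\alpha},\qquad\Psi(Z)=\sup_{T:\,h(T)>0}\frac{I(Z;T)}{h(T)^\beta}.
\]
Both are finite, since $f(L)\le\min\{1,L\}\log q$ and $I(Z;T)\le h(T)\le\log q$.

\begin{lem}\label{lem:vertex}
Every view $Z$ satisfies $\Phi(Z)^{1-\beta}\le6\varepsilon^{-3/2}\Psi(Z)$.
\end{lem}

\begin{proof}
Write $\Phi=\Phi(Z)$ and $\Psi=\Psi(Z)$. Apply Lemma \ref{lem:copy} with $Y=Z$, $X=Z^L$ and $R=\lfloor4L/\varepsilon\rfloor$. By \eqref{eq:J},
\[
2f(L)\le\Big(1+\frac\varepsilon4\Big)f(2L)+\Psi\cdot\Big(\frac{4Lf(2L)}{\varepsilon}\Big)^\beta .
\]
We have $f(2L)\le2^\alpha\Phi L^\alpha\le(2-\varepsilon)\Phi L^\alpha$ and $(1+\alpha)\beta=\alpha$. Dividing by $L^\alpha$ and taking the supremum over $L$ gives
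\[
2\Phi\le(2-\varepsilon/2)\Phi+\Psi\cdot(8\Phi/\varepsilon)^\beta .
\]
Since $\beta\le1/2$, it follows that $\Phi^{1-\beta}\le(2/\varepsilon)\sqrt{8/\varepsilon}\,\Psi$.
\end{proof}

For a view $V$, let $\sP V$ be the following view. On input $a$, choose a layer $k$ with probability $d_k/d$, and then a label $b$ with probability $\pi(b)W_k(a,b)$. Output $k$ and the result of applying $V$ to $b$. The layer is independent of the input, so the left side of \eqref{eq:kappa} equals $I(U;\sP V)$. By the symmetry of the kernels,
\begin{equation}\label{eq:sym}
I(U;\sP V)=I(\sP U;V)\le\kappa\big(h(U)+h(V)\big).
\end{equation}

\begin{lem}\label{lem:edge}
Under \eqref{eq:kappa}, every view $Z$ satisfies $\Psi\big(\sP(Z^d)\big)\le200\,d\,\kappa^\beta\,\Phi(Z)^{1-\beta}$.
\end{lem}

\begin{proof}
Fix a number $\Phi>\Phi(Z)$ and a view $T$ with $s=h(T)>0$. Define
\[
F(L)=I(\sP T;Z^L)=I\big(T;\sP(Z^L)\big)\le s,\qquad\phi=\sup_{L>0}\frac{F(L)}L\le h(Z).
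\]
It suffices to show that $\phi\le200B$, where $B=\Phi^{1-\beta}(\kappa s)^\beta$. Indeed, we may then take $L=d$ and let $\Phi$ decrease to $\Phi(Z)$. We may assume that $\phi>0$.

Let $u=\Phi L^{1+\alpha}$, so that $I(Z^L;Z^L)\le2u$ by \eqref{eq:J}. Apply Lemma \ref{lem:copy} with $Y=\sP T$ and $X=Z^L$. The choice $R=0$ gives $2F(L)-F(2L)\le2u$. For general $R$ we have $h(U)\le RF(2L)\le2RL\phi$, so \eqref{eq:sym} gives
\[
2F(L)-F(2L)\le\frac{2u}{R+1}+\kappa s+2\kappa RL\phi .
\]
For $R=\lfloor\sqrt{u/(\kappa L\phi)}\rfloor$, the right side is at most $\kappa s+4\sqrt{\kappa uL\phi}$. Combining the two choices and dividing by $2L$, we obtain
\begin{equation}\label{eq:dyadic}
\frac{F(L)}L-\frac{F(2L)}{2L}\le\min\Big\{\Phi L^\alpha,\frac{\kappa s}L\Big\}+2\sqrt{\kappa\phi\Phi L^\alpha}.
\end{equation}

Let $L_0=(\kappa s/\Phi)^{1/(1+\alpha)}$, so that $\Phi L_0^\alpha=\kappa s/L_0=B$. If $L\ge L_0/\kappa$, then $F(L)/L\le s/L\le B$. For smaller $L$, sum \eqref{eq:dyadic} over those of $L,2L,4L,\dots$ that are less than $L_0/\kappa$. The first terms on the right decay geometrically on both sides of $L_0$. Since $\alpha\ge1/2$, they add up to at most
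\[
\big((1-2^{-1/2})^{-1}+2\big)B\le6B.
\]
The second terms add up to at most
\[
\frac{2}{1-2^{-1/4}}\sqrt{\kappa\phi\Phi(L_0/\kappa)^\alpha}\le13\sqrt{\kappa^{1-\alpha}\phi B}\le13\sqrt{\phi B}.
\]
The left sides telescope, and the final subtracted term is at most $B$. Thus $\phi\le7B+13\sqrt{\phi B}$, which implies $\phi\le200B$.
\end{proof}

To finish, regard the tree observations as views of $\sigma_o$. They satisfy $X_0=\sigma_o$ and $X_{j+1}=(\sP X_j)^d$. So $Z_j=\sP X_j$ satisfies $Z_{j+1}=\sP(Z_j^d)$. Since $\kappa^\beta\le e^{1/3}\sqrt\kappa$, Lemmas \ref{lem:vertex} and \ref{lem:edge} give
\[
\Psi(Z_{j+1})\le1200\,\varepsilon^{-3/2}d\,\kappa^\beta\,\Psi(Z_j)\le1700\,d\sqrt\kappa\,\log^{3/2}(1/\kappa)\,\Psi(Z_j).
\]
Hence $\Psi(Z_j)\to0$. Taking $T=\sigma$ in the definition of $\Psi$, we conclude that
\[
I(\sigma_o;X_{j+1})\le d\,h(Z_j)\le d\,\Psi(Z_j)(\log q)^\beta\to0 .
\]
This proves the proposition.\qed

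\subsection{Completing the proof of Theorem \ref{thm:limit}}

Let $\kappa=2c/(d^2\log^3d)$, so that $\kappa\ge2t/d$. By Lemma \ref{lem:single}, condition \eqref{eq:kappa} holds. For small $c$ and all $d\ge2$, we have $\kappa\le e^{-2}$ and $\log(1/\kappa)\le(5+2\log(1/c))\log d$. Therefore
\[
1700\,d\sqrt\kappa\,\log^{3/2}(1/\kappa)\le1700\sqrt{2c}\,\big(5+2\log(1/c)\big)^{3/2},
\]
which is less than one for a small universal $c$. By Propositions \ref{prop:cheeger} and \ref{prop:tree}(1), weak recovery is impossible. Lemma \ref{lem:single} also gives $\sum_kd_k\theta_k^2\le t<1$, so contiguity follows from Proposition \ref{prop:tree}(2).\qed

\begin{thebibliography}{99}\small
\bibitem{AS} E. Abbe and C. Sandon. Proof of the achievability conjectures for the general stochastic block model. \emph{Comm. Pure Appl. Math.} 71, 2018.
\bibitem{BMNN} J. Banks, C. Moore, J. Neeman and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. \emph{COLT}, 2016.
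\bibitem{BGW} M. Ben-Or, S. Goldwasser and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. \emph{STOC}, 1988.
\bibitem{BJR} B. Bollob\'as, S. Janson and O. Riordan. The phase transition in inhomogeneous random graphs. \emph{Random Structures Algorithms} 31, 2007.
\bibitem{CNS} A. Chatterjee, S. Nandy and R. Sadhu. Detecting planted partition in sparse multilayer networks. \emph{Information and Inference} 13(3):iaae019, 2024. arXiv:2209.07554.
\bibitem{FK} M. Formentin and C. K\"ulske. A symmetric entropy bound on the non-reconstruction regime of Markov chains on Galton--Watson trees. arXiv:0903.2962, 2009.
\bibitem{GHL} S. Gong, D. Huang and Z. Li. Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173, 2026.
\bibitem{GP} Y. Gu and Y. Polyanskiy. Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems. arXiv:2005.05444, 2020.
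\bibitem{Ha} T. P. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. \emph{FOCS}, 2006.
\bibitem{vdH} R. van der Hofstad. \emph{Random Graphs and Complex Networks}, Volume 2. Cambridge University Press, 2024.
\bibitem{KM} A. Kireeva and J.-C. Mourrat. Breakdown of a concavity property of mutual information for non-Gaussian channels. arXiv:2304.05129, 2023.
\bibitem{LS} C. Lu and S. Sen. Contextual stochastic block model: sharp thresholds and contiguity. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{MN} Z. Ma and S. Nandy. Community detection with contextual multilayer networks. \emph{IEEE Trans. Inform. Theory} 69, 2023.
\bibitem{Ma} F. Mat\'u\v{s}. Infinitely many information inequalities. \emph{ISIT}, 2007.
\bibitem{MNS} E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162, 2015.
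\bibitem{MP} E. Mossel and Y. Peres. Information flow on trees. \emph{Ann. Appl. Probab.} 13, 2003.
\bibitem{MSS} E. Mossel, A. Sly and Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957, 2024.
\bibitem{Sh} A. Shamir. How to share a secret. \emph{Comm. ACM} 22, 1979.
\bibitem{SY} G. Smith and J. Yard. Quantum communication with zero-capacity channels. \emph{Science} 321, 2008.
\bibitem{YLS} X. Yang, B. Lin and S. Sen. Fundamental limits of community detection from multi-view data: multi-layer, dynamic and partially labeled block models. arXiv:2401.08167, 2024.
\bibitem{ZY} Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. \emph{IEEE Trans. Inform. Theory} 44, 1998.
\end{thebibliography}

\end{document}
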